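# The Topology of Super Efficient Sets in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which topological spaces occur as the set of super efficient points of a convex set, in a Banach space ordered by a closed convex pointed cone. If the cone has a bounded base, the super efficient set of a closed convex set is empty or an absolute retract. If it has none, every metrizable countable union of finite dimensional compact sets is homeomorphic to the super efficient set of a compact convex set, and for some cones nothing else is. For the positive cones of $c_0$, $C[0,1]$, $l_p$ and $L_p[0,1]$, $1<p<\infty$, compact convex sets yield exactly the $\sigma$-compact metrizable spaces, and closed bounded convex sets yield exactly the $F_\sigma$ subsets of Polish spaces.

**Key words:** Super efficiency, convex vector optimization, bounded base, absolute retract, connectedness

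Borwein and Zhuang proved that closed bounded sets in a Banach space have super efficient points when the ordering cone has a closed bounded base [B-Z 1]. In [B-Z 2, Example 4] they showed what can go wrong otherwise: the compact ellipsoid $\{x \mid \sum n^2x_n^2\le 1\}$ has no super efficient point for the non-negative orthant of $l_2$. In this paper we ask what else can happen. Can a compact convex set in $l_2$ have exactly two super efficient points? Can its super efficient points form a circle, a Cantor set, or a copy of the rationals?

All of these occur, and for every closed convex pointed cone without a bounded base in every Banach space. Indeed, every metrizable countable union of finite dimensional compact sets occurs, and can be produced by an arbitrarily small enlargement of any compact convex set (Theorem 8). No larger class of spaces works for all such cones (Example 9). For the orthant of $l_2$ and other classical positive cones the class is larger, and we determine it exactly (Theorem 10 and Corollary 11). With a bounded base, on the other hand, a non-empty super efficient set of a closed convex set is an absolute retract, with no compactness, reflexivity or boundedness assumption (Theorem 4). We do not determine which absolute retracts occur, nor the exact class for every individual cone.

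Earlier work gives sufficient conditions for good behaviour. Connectedness of super efficient sets is studied in [Gong 1] and [L-W 1]. Peleg proved that a non-empty Pareto set of a closed convex subset of $\mathbb R^n$ is contractible, and is a retract of a convex set if it is closed [Peleg 1]. Infinite dimensional contractibility results are in [Luc 1] and [Zheng 1]; the latter also treats path connectedness of positive proper efficient sets in reflexive spaces. Path connectedness of the set of all support points is obtained without compactness in [D-V 1] and [Veselý 1]. Our realization theorems are closer in spirit to the theorem that every Polish space is the extreme boundary of a simplex [Haydon 1]. We know of no earlier result of this kind for super efficiency.

We begin by fixing notation. Throughout, $X$ is a real Banach space with closed unit ball $B$, $S\ne\{0\}$ is a closed convex pointed cone in $X$, and $S^+$ is its dual cone. Subsets of $X$ carry the norm topology, and convex sets are assumed non-empty. Put
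$$\rho(y):=\operatorname{dist}(y,-S).$$
The function $\rho$ is sublinear and 1-Lipschitz, it vanishes exactly on $-S$, and $\psi(y)\le\|\psi\|\rho(y)$ for $\psi\in S^+$. For the positive cone of a Banach lattice, $\rho(y)=\|y^+\|$. We use the norm form of the definition of super efficiency.

**Definition 1** ([B-Z 1], [B-Z 2]): A point $x\in C$ is *super efficient*, written $x\in SE(C,S)$, if there is $M>0$ such that
$$\|c-x\|\le M\rho(c-x)\quad\text{for all } c\in C. \tag{1}$$

The set $SE_M(C,S)$ of points of $C$ satisfying (1) with a given $M$ is closed in $C$. Hence $SE(C,S)$ is an $F_\sigma$ subset of $C$, and it is $\sigma$-compact when $C$ is compact. Note also that a super efficient point of $C$ is super efficient in every subset of $C$ containing it.

By separation, $S$ has a bounded base if and only if some $\phi\in X^*$ satisfies
$$\phi(s)\ge\|s\|\quad\text{for all } s\in S. \tag{2}$$
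Equivalently, $0$ is not in the closed convex hull of the unit vectors of $S$.

**Theorem 2** ([B-Z 1]; [B-Z 2, Theorem 3]): If $S$ has a bounded base, then $SE(C,S)\neq\emptyset$ for every non-empty closed bounded set $C$.

To pass from existence to topology we need to choose super efficient points continuously. The tool is a parametric form of Ekeland's principle. Such principles are due to Georgiev [Georgiev 1], building on the iteration of [B-Pr 1], and they were applied to support points in [Veselý 1]. We include a proof of the version we need.

Let $C$ be closed and convex and let $W$ be a metric space. We call a family $(F_w)_{w\in W}$ of continuous convex functions $F_w:C\to[1,\infty)$ *regular* if, for each $w_0\in W$, the quotient $F_w/F_{w_0}$ tends to $1$ uniformly on $C$ as $w\to w_0$.

**Lemma 3:** For a regular family there is a continuous map $x:W\to C$ such that, for all $w\in W$ and $c\in C$,
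$$F_w(x(w))\le F_w(c)+1\quad\text{and}\quad F_w(x(w))\le F_w(c)+\tfrac12\|c-x(w)\|. \tag{3}$$

*Proof:* Let $(G_w)$ be regular and $\eta>0$. The functions $w\mapsto G_w(c)$ and $w\mapsto\inf G_w$ are continuous, so the sets
$$\{w\mid G_w(c)<\inf G_w+\eta\},\qquad c\in C,$$
form an open cover of $W$. By convexity, a subordinate locally finite partition of unity gives a continuous $z:W\to C$ with $G_w(z(w))<\inf G_w+\eta$. Since $G_w\ge1$, the family $G_w+\delta\|\cdot-z(w)\|$ is again regular for each $\delta>0$.

Put $\eta_n:=4^{-n}$ and $\delta_n:=2^{-n-1}$, and suppress $w$ from the notation. Starting from $G^1:=F$, choose continuous maps $x_n$ and define $G^{n+1}$ so that
$$G^n(x_n)\le m_n+\eta_n,\qquad G^{n+1}:=G^n+\delta_n\|\cdot-x_n\|,$$
where $m_n:=\inf G^n$. Then $m_{n+1}\le G^n(x_n)\le m_n+\eta_n$, and
$$\delta_n\|x_{n+1}-x_n\|=G^{n+1}(x_{n+1})-G^n(x_{n+1})\le m_{n+1}+\eta_{n+1}-m_n\le2\eta_n.$$
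Thus $x_n$ converges uniformly to a continuous map $x:W\to C$.

We have $F(x_n)\le m_n+\eta_n\le m_1+1$. Also, $G^n(x_n)\le G^n(c)+\eta_n$ and the triangle inequality give
$$F(x_n)\le F(c)+\tfrac12\|c-x_n\|+\eta_n.$$
Letting $n\to\infty$ proves (3). ■

A non-empty metrizable space $A$ is an *absolute retract* if every continuous map from a closed subset of a metric space into $A$ extends continuously, with values in $A$, to the whole space. Absolute retracts are contractible and locally contractible. By Dugundji's theorem, convex subsets of $X$ are absolute retracts [B-Pe 1].

A point $a\in C$ is *strictly efficient* if $c_n\in C$ and $\rho(c_n-a)\to0$ imply $c_n\to a$ (compare [Bednarczuk 1]). By (1), super efficient points are strictly efficient.

**Theorem 4:** Let $S$ have a bounded base and let $C$ be closed and convex. Then $SE(C,S)$ is empty or an absolute retract. More generally, every non-empty set $A$ of strictly efficient points of $C$ which contains $SE(C,S)$ is an absolute retract.

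*Proof:* Take $\phi$ as in (2) and put $\kappa:=1+\|\phi\|$. For $y\in X$ and $s\in S$ we have $\|y\|+\phi(y)\le\|y+s\|+\phi(y+s)$. Hence
$$\|y\|+\phi(y)\le\kappa\rho(y). \tag{4}$$

Fix $a_0\in A$. By strict efficiency there is $\delta>0$ such that $\rho(c-a_0)\ge\delta$ whenever $c\in C$ and $\|c-a_0\|=1$. By convexity, $\rho(c-a_0)\ge\delta(\|c-a_0\|-1)$ for all $c\in C$. With $L:=\|\phi\|/\delta$ it follows that
$$q(c):=\phi(c-a_0)+L\rho(c-a_0)+\kappa\ge1\quad\text{for all } c\in C.$$
For $(y,t)\in C\times(0,\infty)$ define
$$F_{y,t}(c):=q(c)+t^{-1}\rho(c-y).$$
This family is regular, because
$$|F_{y,t}-F_{y_0,t_0}|\le\big(\|y-y_0\|/t+|t_0/t-1|\big)F_{y_0,t_0}.$$
Let $R:C\times(0,\infty)\to C$ be the map given by Lemma 3, and write $x=R(y,t)$.

The second inequality in (3) and the sublinearity of $\rho$ give, for $c\in C$,
$$0\le\phi(c-x)+(L+1/t)\rho(c-x)+\tfrac12\|c-x\|.$$
Combining this with (4), we obtain
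$$\|c-x\|\le2(\kappa+L+1/t)\rho(c-x).$$
So $R$ takes its values in $SE(C,S)$.

The first inequality in (3), with $c=y$, gives $\rho(x-y)\le tq(y)$. Hence $\rho(x-a)\le tq(y)+\|y-a\|$ for each $a\in A$. By strict efficiency,
$$R(y,t)\to a\quad\text{as } (y,t)\to(a,0). \tag{5}$$

Now let $W_0$ be a non-empty closed subset of a metric space $W$, and let $f:W_0\to A$ be continuous. Extend $f$ to a continuous map $\bar f:W\to C$ by Dugundji's theorem. Define
$$\tilde f(w):=\begin{cases}f(w)&\text{if } w\in W_0,\\ R\big(\bar f(w),\operatorname{dist}(w,W_0)\big)&\text{otherwise.}\end{cases}$$
Then $\tilde f$ maps $W$ into $A$, and it is continuous by (5). ■

If $C$ is also locally compact, every efficient point $a$ is strictly efficient. Otherwise, by convexity, there are $c_n\in C$ at a fixed small distance from $a$ with $\rho(c_n-a)\to0$, and a cluster point of $(c_n)$ dominates $a$. In particular, the Pareto sets considered in [Peleg 1] are absolute retracts even when they are not closed.

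We turn to cones without a bounded base. Our first step is to build, for any such cone, a substitute $D$ for the ellipsoid of [B-Z 2], together with a subspace $E$ that is independent of $D$ with respect to the order.

**Lemma 5:** Suppose that $S$ has no bounded base, and let $E_0$ be an infinite dimensional closed subspace of $X$. Then there are a non-zero $\phi\in S^+$, a separable infinite dimensional closed subspace $E\subset E_0$, and a compact convex set $D$ with $0\in D\subset B$, such that

(a) $E\cap S=\{0\}$, and $\phi$ vanishes on $E$ and on $D$;

(b) $SE(D,S)=\emptyset$;

(c) $\inf_{e\in E}\rho(e+d)>0$ for every non-zero $d\in D$.

*Proof:* The origin lies in the closed convex hull of countably many unit vectors of $S$. Let $X_1$ be a separable closed subspace which contains these vectors and has infinite dimensional intersection with $E_0$. Put $S_1:=S\cap X_1$.

Since $S$ is closed and pointed, each non-zero $s\in S_1$ satisfies $\psi(s)>0$ for some unit functional $\psi\in S^+$. By the Lindelöf property, countably many such functionals $\psi_n$ suffice. Put $\phi:=\sum2^{-n}\psi_n$ and $H:=X_1\cap\ker\phi$. Then $\phi\ne0$ and
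$$H\cap S=\{0\}. \tag{6}$$

We use the following theorem of [L-L-T 1]: an extreme point of a closed bounded convex subset of a Banach space, at which the identity map of the set is weak-to-norm continuous, is a denting point. (For its use with cones, see [Daniilidis 1].) The origin is an extreme point of $S_1\cap B$. It is not a denting point, since it lies in the closed convex hull of the unit vectors of $S_1$. Hence, after normalization, $S_1$ contains a weakly null net of unit vectors.

*Claim.* Let $H'$ be a closed subspace of finite codimension in $X_1$, and let $j\in\mathbb N$. There are $v_1,\dots,v_m\in H'$ and $\lambda_1,\dots,\lambda_m>0$ with
$$\sum_i\lambda_iv_i=0\quad\text{and}\quad\|v_i\|>j\rho(v_i)\ \text{ for all } i. \tag{7}$$

Let $P$ be a continuous projection of $X_1$ onto $H'$, and let $0<\eta<1/(3j+3)$. Since $I-P$ has finite rank, it tends to zero in norm along the net. By Mazur's theorem there are unit vectors $s_i\in S_1$ and positive weights $\lambda_i$ with sum one such that
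$$\|s_i-Ps_i\|\le\eta,\qquad \Big\|\sum_i\lambda_is_i\Big\|\le\eta.$$
Put $v_i:=\sum_k\lambda_kPs_k-Ps_i$. Then $\sum\lambda_iv_i=0$ and $\|v_i+s_i\|\le3\eta$. Thus $\rho(v_i)\le3\eta$ and $\|v_i\|\ge1-3\eta$, which proves the claim.

We now choose inductively finite dimensional subspaces $F_j\subset H$, finite sets $\Psi_j\subset S^+$, and vectors $e_j\in H\cap E_0$. Let $G_j$ denote the span of $F_1,e_1,\dots,F_j,e_j$, and let $H_j$ be the subspace of $H$ on which $\Psi_1,\dots,\Psi_j$ vanish. Thus $G_0=\{0\}$ and $H_0=H$.

At step $j$, apply the claim to a closed finite codimensional subspace of $H_{j-1}$ which meets $G_{j-1}$ only in $0$. Let $F_j$ be the span of the resulting vectors $v_i$. The cone $S+G_{j-1}$ is closed, because $G_{j-1}$ is finite dimensional and meets $S$ only in $0$. If $f\in F_j$ is non-zero, then $-f\notin S+G_{j-1}$, by (6) and because $f\notin G_{j-1}$. Separation gives $\psi\in S^+$ which vanishes on $G_{j-1}$ and has $\psi(f)>0$. The unit sphere of $F_j$ is compact, so a finite set $\Psi_j$ of such functionals serves for all $f$. Finally, choose $e_j\in H_j\cap E_0$ outside $G_{j-1}+F_j$.

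By construction, the members of $\Psi_j$ vanish on every $e_i$ and on every $F_i$ with $i\ne j$. Let $E$ be the closed span of the $e_j$. Give $F_j$ an inner product, and let $D_j\subset2^{-j}B$ be a closed Euclidean ball of $F_j$ with centre $0$ and positive radius. Put
$$D:=\Big\{\sum_jd_j\ \Big|\ d_j\in D_j\Big\}.$$
This set is compact and convex. Since $E$ and $D$ lie in $H$, (a) holds.

To prove (b), fix $d=\sum d_j\in D$ and $j\in\mathbb N$, and consider the vectors $v_i$ which span $F_j$. If $d_j\ne0$, the numbers $\langle d_j,v_i\rangle$ are not all zero, so by (7) one of them is negative. Hence $d_j+\tau v_i\in D_j$ for some $i$ and some $\tau>0$. The same conclusion is clear if $d_j=0$. Thus $d+\tau v_i\in D$, and (7) shows that (1) fails at $d$ with $M=j$. Since $j$ is arbitrary, $d\notin SE(D,S)$.

If $d\ne0$, choose $j$ with $d_j\ne0$ and $\psi\in\Psi_j$ with $\psi(d_j)>0$. Then
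$$\|\psi\|\rho(e+d)\ge\psi(e+d)=\psi(d_j)\quad\text{for all } e\in E,$$
which proves (c). ■

In the next two lemmas, $\phi$, $E$ and $D$ are as in Lemma 5. We thicken a convex subset of $E$ by copies of $D$ of varying size. A point stays super efficient only if the size decreases to zero at least linearly there, and this lets us select the points that survive.

**Lemma 6:** Let $Q\subset E$ be closed, bounded and convex. Let $g_n:Q\to[0,\infty)$, $n\in\mathbb N$, be concave Lipschitz functions, and put $Z:=\bigcup_ng_n^{-1}(0)$. Suppose that $Z\ne Q$ and $Z\subset SE(Q,S)$. Then there is a separable closed bounded convex set $C_1\subset\ker\phi$, compact if $Q$ is compact, with
$$SE(C_1,S)=Z.$$

*Proof:* Choose $u^*\in Q\setminus Z$ and rescale the functions so that $g_n(u^*)=n$. The function $h:=\inf_ng_n$ is non-negative, bounded, concave and upper semicontinuous. Put
$$C_1:=\{u+h(u)d\mid u\in Q,\ d\in D\}=\{u+td\mid u\in Q,\ 0\le t\le h(u),\ d\in D\}.$$
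The two descriptions agree because $D$ is convex and contains $0$. The set $C_1$ is convex, and
$$Q\subset C_1\subset Q+(\sup h)D. \tag{8}$$
If a sequence $u_k+t_kd_k$ in $C_1$ converges, we may assume that $t_k\to t$ and $d_k\to d$. Then $u_k\to u\in Q$, and $t\le h(u)$ by upper semicontinuity. So $C_1$ is closed. In view of (8), it remains only to identify its super efficient points.

Let $x=a+h(a)d\in SE(C_1,S)$. If $h(a)>0$, then $x$ is super efficient in $a+h(a)D$, contrary to (b). Thus $x=a\in Q$.

Suppose that $a\notin Z$, and put $u_t:=(1-t)a+tu^*$ for $0<t<1$. By concavity, $g_n(u_t)\ge(1-t)g_n(a)+tn$. So, for every $N$,
$$h(u_t)\ge\min\Big\{(1-t)\min_{n\le N}g_n(a),\ tN\Big\}.$$
As every $g_n(a)$ is positive, $h(u_t)/t\to\infty$ when $t\downarrow0$. Therefore $\|u_t-a\|/h(u_t)\to0$. Given $d'\in D$, apply (1) to $c=u_t+h(u_t)d'$, divide by $h(u_t)$, and let $t\downarrow0$. This gives $\|d'\|\le M\rho(d')$. Hence $0\in SE(D,S)$, again contrary to (b). We conclude that $x\in Z$.

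Conversely, let $a\in Z$. Some Lipschitz function $g_n$ vanishes at $a$, so there is $L$ with
$$h(u)\le L\|u-a\|\quad\text{for all } u\in Q.$$
If $a\notin SE(C_1,S)$, there are points $c_k=u_k+h(u_k)d_k$ with $\|c_k-a\|>k\rho(c_k-a)$. Put $r_k:=\|u_k-a\|$. Since $\|c_k-a\|\le(1+L)r_k$, we have $r_k>0$ and $\rho(c_k-a)/r_k\to0$. Passing to a subsequence, we may assume that $h(u_k)/r_k\to\lambda\in[0,L]$ and $d_k\to d\in D$. The unit vectors $y_k:=(u_k-a)/r_k$ of $E$ then satisfy
$$\rho(y_k+\lambda d)\to0.$$
If $\lambda d=0$, this contradicts $a\in SE(Q,S)$. If $\lambda d\ne0$, it contradicts (c). ■

The next lemma attaches a small copy of $C_1$ to any given bounded convex set.

**Lemma 7:** Let $C_0\subset X$ and $C_1\subset\ker\phi$ be closed bounded convex sets, and let $\varepsilon>0$. There is a closed convex set $C$ with
$$C_0\subset C\subset C_0+\varepsilon B \tag{9}$$
such that $SE(C,S)$ is homeomorphic to $SE(C_1,S)$. If $C_0$ and $C_1$ are compact, so is $C$.

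*Proof:* Put $\delta:=\varepsilon/3$. After a dilation, we may assume that $C_1\subset\delta B$. Since $\phi\ne0$, there is $z\in C_0+\delta B$ with $\gamma:=\inf\phi(C_0)-\phi(z)>0$. Let $C$ be the closed convex hull of $z+C_1$ and $C_0+\delta D$. Then (9) and the compactness assertion hold. We show that $SE(C,S)=SE(z+C_1,S)$.

Each $x\in C$ is a limit of points
$$(1-\tau_k)(z+c_k)+\tau_k(b_k+\delta d_k),$$
where $c_k\in C_1$, $b_k\in C_0$, $\tau_k\to\tau$ in $[0,1]$, and $d_k\to d$ in $D$. Replacing all the $d_k$ by a fixed point of $D$ shows that $x+\tau\delta(D-d)\subset C$. If $x\in SE(C,S)$, then (b) forces $\tau=0$. So $x$ belongs to $z+C_1$ and is super efficient there.

Conversely, let $x\in SE_M(z+C_1,S)$, and choose $r$ with $C_0+\delta D\subset x+rB$. Consider $y=y_1+y_2$, where
$$y_1=(1-\tau)(c-x),\qquad y_2=\tau(b-x),$$
with $c\in z+C_1$, $b\in C_0+\delta D$ and $\tau\in[0,1]$. We have $\phi(y_1)=0$ and $\phi(y_2)\ge\tau\gamma$. With $N:=r\|\phi\|/\gamma$, it follows that
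$$\|y_2\|\le\tau r\le (r/\gamma)\phi(y)\le N\rho(y),\qquad \|y_1\|\le M\rho(y_1)\le M(1+N)\rho(y).$$
Such vectors $y$ are dense in $C-x$, so $x\in SE(C,S)$. ■

We can now prove the realization theorem for an arbitrary cone.

**Theorem 8:** Suppose that $S$ has no bounded base. Let $A$ be a metrizable space which is a countable union of finite dimensional compact sets, for example an $F_\sigma$ subset of $\mathbb R^n$. Then for every compact convex set $C_0$ and every $\varepsilon>0$ there is a compact convex set $C$ satisfying (9) such that $SE(C,S)$ is homeomorphic to $A$.

*Proof:* Closed convex pointed cones in finite dimensions have bounded bases, so $X$ is infinite dimensional. Apply Lemma 5 with $E_0=X$. If $A$ is empty, use Lemma 7 with $C_1=D$. Otherwise write $A=\bigcup A_n$, where $A_1\subset A_2\subset\cdots$ are non-empty finite dimensional compact sets. Give the convex set
$$V:=\{v=(v_1,v_2,\dots)\mid 1\ge v_1\ge v_2\ge\dots\ge0\}$$
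its compact product topology.

(i) *The space $A$ embeds in the set of finitely supported elements of $V$.* This is essentially a classical fact of dimension theory [Engelking 1]; here is a proof. Being separable, $A$ is a subspace of a compact metric space $K$ of diameter at most one. Put $r_0:=1$ and $r_n:=\operatorname{dist}(\cdot,A_n)$. By the Menger–Nöbeling theorem, $A_n$ embeds in a finite dimensional cube. So Tietze's theorem gives a continuous $f_n:K\to[0,1]^{m_n}$ which is one-to-one on $A_n$. Define
$$J:=(r_1,\ r_0f_1,\ r_2,\ r_1f_2,\ \dots):K\to[0,1]^{\mathbb N}.$$

Let $a\in A$, and let $n$ be the least index with $a\in A_n$. Then $J(a)$ is finitely supported. If $b\in K$ and $J(b)=J(a)$, then $b\in A_n$ and $r_{n-1}(b)=r_{n-1}(a)>0$. Hence $f_n(b)=f_n(a)$, and $b=a$. By compactness of $K$, $J(a_k)\to J(a)$ therefore implies $a_k\to a$. So $J$ embeds $A$. Finally, the map
$$w\mapsto\Big(\sum_{k\ge i}2^{-k}w_k\Big)_{i\ge1} \tag{10}$$
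embeds $[0,1]^{\mathbb N}$ in $V$ and preserves finiteness of supports. We regard $A$ as a subset of $V$ from now on.

(ii) *Construction of $Q$ and $g_n$.* Let $b_0,b_1,\dots$ be a normalized basic sequence in $E$. For a bounded real sequence $u=(u_0,u_1,\dots)$ put $Tu:=\sum_{i\ge0}2^{-i}u_ib_i$. The coefficient functionals are uniformly bounded, so for some $\beta$,
$$|u_i|\le2^i\beta\|Tu\|\quad\text{for all } i. \tag{11}$$
The map $T$ is one-to-one, and on uniformly bounded sets of sequences it is continuous for the product topology. Write $|v|^2:=\sum_{i\ge1}4^{-i}v_i^2$, and let
$$Q:=\{T(r,v)\mid v\in V,\ |v|^2\le r\le1\}.$$
This set is compact and convex, and $a\mapsto\hat a:=T(|a|^2,a)$ embeds $V$ in $Q$.

For $a\in V$ define $\ell_a$ on $Q$ by
$$\ell_a(T(r,v)):=(r-|v|^2)+|v-a|^2=r-2\sum_{i\ge1}4^{-i}a_iv_i+|a|^2.$$
This function is affine and non-negative, and it vanishes only at $\hat a$. By (11) it is $3\beta$-Lipschitz. Since $A_n$ is compact, $g_n:=\min_{a\in A_n}\ell_a$ is a concave Lipschitz function with zero set $\{\hat a\mid a\in A_n\}$. The union $Z$ of these zero sets is homeomorphic to $A$, and it omits the point $T(1,0)$ of $Q$.

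(iii) *We have $Z\subset SE(Q,S)$.* Let $a\in A$, and choose $k$ with $a_i=0$ for all $i\ge k$. Every vector of the cone generated by $Q-\hat a$ has the form $Tu$ with $0\le u_i\le u_k$ for $i\ge k$. If $\|Tu\|=1$, then (11) gives $|u_i|\le2^k\beta$ for every $i$. So the unit vectors of this cone lie in a compact subset of the unit sphere of $E$. Since $E\cap(-S)=\{0\}$, the function $\rho$ has a positive minimum on that subset. Thus $\hat a\in SE(Q,S)$.

Lemmas 6 and 7 now complete the proof. ■

The following example shows that the class of spaces in Theorem 8 cannot be enlarged.

**Example 9:** A cone without a bounded base for which the super efficient set of every closed set is a countable union of finite dimensional compact sets.

Let $X=l_2$, with unit vectors $e_0,e_1,\dots$, and let
$$S:=\Big\{x\ \Big|\ x_0\ge\Big(\sum_{n\ge1}x_n^2/n^2\Big)^{1/2}\Big\}.$$
This cone is closed, convex and pointed. It contains the two vectors $e_0/n\pm e_n$, which have norm at least one and sum $2e_0/n$. Hence (2) cannot hold.

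Let $P_N$ be the projection onto the coordinates $0,\dots,N$. Any vector $y$ can be moved into $-S$ by changing only $y_0$, and this gives
$$\rho(y)\le|y_0|+\Big(\sum_{n\ge1}y_n^2/n^2\Big)^{1/2}\le2\|P_Ny\|+\|y\|/N.$$
Let $C$ be closed, $M\in\mathbb N$ and $N=2M$. For $x,x'\in SE_M(C,S)$, inequality (1) yields
$$\|x-x'\|\le4M\|P_N(x-x')\|.$$
Since $SE_M(C,S)$ is complete, $P_N$ maps it homeomorphically onto a closed subset of $\mathbb R^{N+1}$. Taking the union over $M$ proves the assertion. In particular, by Baire's theorem, the Hilbert cube does not occur for this cone. ■

The restriction on dimension disappears when there is an infinite dimensional subspace whose origin is super efficient.

**Theorem 10:** Suppose that $S$ has no bounded base and that $0\in SE(E_0,S)$ for some infinite dimensional closed subspace $E_0$. Let $\varepsilon>0$.

(i) If $A$ is $\sigma$-compact and metrizable and $C_0$ is compact and convex, there is a compact convex set $C$ satisfying (9) with $SE(C,S)$ homeomorphic to $A$.

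(ii) If $A$ is an $F_\sigma$ subset of a Polish space and $C_0$ is closed, bounded and convex, there is a closed convex set $C$ satisfying (9) with $SE(C,S)$ homeomorphic to $A$.

*Proof:* Apply Lemma 5 to $E_0$. There is $M$ with $\|e\|\le M\rho(e)$ for all $e\in E$, so
$$SE(Q,S)=Q\quad\text{for every } Q\subset E. \tag{12}$$
As before, we may assume that $A$ is non-empty.

(i) The space $A$ is separable, so it embeds in $[0,1]^{\mathbb N}$, and hence in $V$ by (10). Step (ii) in the proof of Theorem 8 used only that $A$ is a countable union of compact subsets of $V$. Step (iii) is replaced by (12). Lemmas 6 and 7 give the result.

(ii) We use two classical theorems, both found in [B-Pe 1]. Every separable Banach space has an equivalent locally uniformly convex norm (Kadec). Every separable infinite dimensional Banach space is homeomorphic to $\mathbb R^{\mathbb N}$ (Anderson–Kadec).

Let $\|\cdot\|_0$ be an equivalent locally uniformly convex norm on $E$, with closed unit ball $Q$ and unit sphere $\Sigma$. Radial projection maps a closed affine hyperplane of $E$ not containing $0$ homeomorphically onto an open subset of $\Sigma$. This open subset is therefore homeomorphic to $\mathbb R^{\mathbb N}$. Every Polish space embeds as a closed subset of $\mathbb R^{\mathbb N}$, and open subsets of $\Sigma$ are $F_\sigma$. So we may assume that $A=\bigcup A_n$, where the $A_n$ are non-empty closed subsets of $\Sigma$.

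For $a\in\Sigma$ choose $f_a\in E^*$ with $f_a(a)=1=\sup f_a(Q)$. Define
$$g_n(u):=\inf_{a\in A_n}\big(1-f_a(u)\big),\qquad u\in Q.$$
This function is non-negative, concave and Lipschitz, and it vanishes on $A_n$. If $g_n(u)=0$, choose $a_k\in A_n$ with $f_{a_k}(u)\to1$. Then $\|u\|_0=1$ and $\|u+a_k\|_0\to2$. Local uniform convexity gives $a_k\to u$, so $u\in A_n$.

Thus $\bigcup g_n^{-1}(0)=A\ne Q$. In view of (12), Lemmas 6 and 7 apply. ■

This gives a complete answer for the cone of [B-Z 2, Example 4] and for other classical cones.

**Corollary 11:** Let $X$ be $c_0$, $C[0,1]$, $l_p$ or $L_p[0,1]$, where $1<p<\infty$, and let $S$ be its positive cone. A topological space is homeomorphic to $SE(C,S)$

(i) for some compact convex $C$ if and only if it is $\sigma$-compact and metrizable;

(ii) for some closed bounded convex $C$ if and only if it is homeomorphic to an $F_\sigma$ subset of a Polish space.

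*Proof:* Since $X$ is separable, necessity follows from the remark after Definition 1.

Each of these spaces contains disjoint positive unit vectors $u_n$ isometrically equivalent to the usual basis of $c_0$ or $l_p$. Their averages tend to zero, so $S$ has no bounded base. Let $E_0$ be the closed span of the vectors $u_{2n-1}-u_{2n}$. Every $y\in E_0$ satisfies $\|y^+\|=\|y^-\|$, and hence $\|y\|\le2\|y^+\|=2\rho(y)$. So Theorem 10 applies. ■

For minimization problems, [B-Z 2] uses the set $C+S$ in place of $C$. In a Banach lattice this makes no difference. A point $c+s$ with $s\in S\setminus\{0\}$ is dominated by $c$, so $SE(C+S,S)\subset SE(C,S)$. Conversely, if $x\in SE_M(C,S)$, $y\in C-x$ and $s\in S$, then
$$\|y+s\|\le\|y\|+\rho(s)\le2\|y\|+\rho(y+s)\le(2M+1)\rho(y+s).$$
Thus all the spaces in Corollary 11 are also sets of super efficient solutions of convex minimization problems, with the identity as objective function.

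Finally, we combine the two halves of the paper into a topological characterization of cones with a bounded base.

**Theorem 12:** For a non-zero closed convex pointed cone $S$ in a Banach space, the following are equivalent.

(i) $S$ has a bounded base.

(ii) $SE(C,S)$ is an absolute retract for every closed bounded convex set $C$.

(iii) $SE(C,S)$ is non-empty for every compact convex set $C$.

(iv) $SE(C,S)$ is empty or connected for every compact convex set $C$.

(v) $SE(C,S)$ is locally connected for every compact convex set $C$.

(vi) No compact convex set has exactly two super efficient points.

*Proof:* Theorems 2 and 4 show that (i) implies (ii), and (ii) implies each of (iii)–(vi). If (i) fails, apply Theorem 8 to the empty set, to a two-point space, and to the rationals. The first violates (iii), the second violates (iv) and (vi), and the third violates (v). ■
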